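# Response of the Sherrington–Kirkpatrick model to discrete and continuous hierarchies of real replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact free energy of real replicas of the Sherrington–Kirkpatrick model below the de Almeida–Thouless line. The replicas are coupled hierarchically with total strength ε, and the block sizes are continued to an ordered sequence in (0,1). We reduce the inter-replica susceptibility, up to a uniformly bounded error, to a one-dimensional convex problem. The susceptibility diverges as ε → 0 for every discrete hierarchy, even one with infinitely many levels. In a nonzero field it stays finite if and only if the block sizes have a square-integrable density that vanishes on the plateaus of the Parisi function. Also in a nonzero field, a single level produces a divergence $\varepsilon^{-1/3}$ or $\varepsilon^{-1/2}$ with an explicit amplitude, and $K$ levels with block sizes bounded away from 0 and 1 obey the optimal lower bound $c(\varepsilon K^2)^{-1/3}-C$.

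## I. Introduction

The free energy of the Sherrington–Kirkpatrick (SK) model [1] is given by the Parisi formula [2–4]. Janiš [5] proposed to derive the hierarchical structure of this formula from thermodynamic homogeneity. He replicates the phase space in successive steps, couples the replicas weakly, and continues the replication numbers $m_l$ into the interval (0,1). One such step corresponds to Monasson's cloning [6]. His notion of stability requires the response to the inter-replica coupling to remain finite. The construction produces discrete hierarchies, and he found no justification within it for their continuous limit.

Much more is now known. Lopatto proved in two recent preprints [7,8] that the Parisi measure is supported on an interval below the de Almeida–Thouless (AT) line [9]. The continued free energy of coupled replicas is that of a spin glass in a cascade of random fields, and Mourrat and Panchenko gave a variational formula for it [10]. Its first-order differentiability was studied in Refs. [11,12]. Finiteness of the response is a second-order question, which these results do not settle.

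Singular responses are known for particular perturbations. Replica calculations for two coupled copies predict a cubic cost for overlaps above the Edwards–Anderson value [13,14]. They also predict a term $h^{10/3}$ in a weak field and a fifth-order law for small moments of the partition function [15,16]. Aronow and Lopatto proved the order of the latter law [17], and Pei proved both laws with their constants [18]. Pei's work is the closest rigorous precedent for ours. It treats perturbations that flatten the distribution function of the Parisi measure near zero overlap. The same flattening mechanism appears below at arbitrary overlaps.

Here we apply the test of finite response to the exact free energy, for all hierarchies of couplings with replication numbers in (0,1). Theorem 1 determines the susceptibility up to a bounded term, uniformly in the hierarchy. Theorem 2 gives a necessary and sufficient condition for it to stay finite, and no discrete hierarchy meets this condition. Both theorems hold throughout the spin-glass phase. Theorems 3 and 4 assume a nonzero field and give sharp rates and amplitudes. In particular, they bound what can be gained by adding levels to a discrete hierarchy.

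## II. Coupled real replicas and the Parisi functional

### A. Hierarchical couplings and analytic continuation

Let $J_{ij}$ be independent standard Gaussian variables. For $y\in\mathbb R^N$ put

$$
Z(y)=\sum_{S\in\{\pm1\}^N}\exp\Big\{\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}S_iS_j+\sum_i(h+y_i)S_i\Big\}.
$$

We fix $(\beta,h)$ in the spin-glass phase: either $h=0$ and $\beta>1$, or $h>0$ and the AT condition is violated. Positive constants $c,C$ depend only on $\beta,h$ unless stated otherwise.

Take $0<\varepsilon\le1$, positive weights $a_1,\dots,a_K$ of sum one, and independent standard Gaussian vectors $\lambda_l\in\mathbb R^N$. Define

$$
Z_0=Z\Big(\beta\sum_l\sqrt{\varepsilon a_l}\,\lambda_l\Big),\qquad Z_l=\big(\mathbb E_{\lambda_l}Z_{l-1}^{m_l}\big)^{1/m_l},
$$

$$
\varphi(\varepsilon)=\lim_{N\to\infty}\frac1N\mathbb E\ln Z_K-\frac{\beta^2\varepsilon}{2}. \tag{1}
$$

Suppose first that the $m_l$ are integers, each dividing the next. Gaussian integration then shows that $-\varphi/\beta$ is the free-energy density per replica of $m_K$ real replicas arranged in nested blocks. Each pair $a,b$ in a common block of size $m_l$ contributes $\beta^2\varepsilon a_l\sum_iS_i^aS_i^b$ to the exponent.

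From now on we use (1) in the continued range $1>m_1>\dots>m_K>0$ of Ref. [5]. We encode the couplings by

$$
\Theta(x)=\sum_l a_l\mathbf 1_{\{x\ge m_l\}}
$$

and write $\varphi_\Theta$. The finite-volume expression in (1) is Lipschitz in $\Theta\in L^1$, uniformly in $N$ [10,11]. It therefore extends to the distribution function $\Theta$ of any probability measure on $(0,1)$. We call such a $\Theta$ a *hierarchy*, and call it *discrete* if $d\Theta$ is purely atomic.

Let $\mathcal M$ be the set of distribution functions on $[0,2]$. For $\gamma\in\mathcal M$ let $q_\gamma$ be its quantile function, and let $u$ solve

$$
u_s+\frac{\beta^2}{2}\big(u_{xx}+\gamma(s)u_x^2\big)=0,\qquad u(2,x)=\ln2\cosh x .
$$

Set

$$
P(\gamma)=u(0,h)-\frac{\beta^2}{2}\int_0^2s\gamma(s)\,ds+\frac{\beta^2}{4}.
$$

This is the usual Parisi functional when $\gamma=1$ on $[1,2]$. In our notation the formula of Refs. [10,11] reads

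$$
\varphi_\Theta(\varepsilon)=\inf_{\gamma\in\mathcal M}\Big\{P(\gamma)-\frac{\beta^2\varepsilon}{2}\int_0^1\Theta q_\gamma\,dx\Big\}+\frac{\beta^2\varepsilon^2}{4}\int_0^1\Theta^2dx. \tag{2}
$$

The references give two equivalent forms, with the field absorbed in the single-spin measure. One restricts $q_\gamma-\varepsilon\Theta$ to be nondecreasing with values in $[0,1]$. The other, the Hopf–Lax form, allows all nondecreasing $q_\gamma\ge0$ and replaces the cost $(q_\gamma-\varepsilon\Theta)^2$ by the square of the positive part. Expression (2) lies between the two.

Let $\gamma_*$ be the Parisi minimizer and $q=q_{\gamma_*}$ the Parisi function. We define the *inter-replica susceptibility* $\chi_\Theta(\varepsilon)$ by

$$
\varphi_\Theta(\varepsilon)=P(\gamma_*)-\frac{\beta^2}{2}\Big[\varepsilon\int_0^1\Theta q\,dx+\varepsilon^2\chi_\Theta(\varepsilon)\Big]. \tag{3}
$$

The response is *finite* if $\chi_\Theta$ stays bounded as $\varepsilon\to0$. The infimum in (2) is concave in $\varepsilon$, so this is equivalent to the order parameter $\partial_\varepsilon\varphi_\Theta$ changing by $O(\varepsilon)$.

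### B. The equilibrium solution

For $\gamma\in\mathcal M$ consider the diffusion $dX=\beta^2\gamma u_x(s,X)\,ds+\beta\,dW$ with $X_0=h$. Put

$$
M_s=u_x(s,X_s),\quad U_s=u_{xx}(s,X_s),\quad \Gamma_\gamma(s)=\mathbb EM_s^2,\quad \kappa_\gamma(s)=\beta^4\,\mathbb EU_s^3 .
$$

We use the following standard facts [19,20], collected in Lemmas 2.1 and 3.1 of Ref. [8]. The function $u$ is even in $x$, with $|u_x|\le1$ and $c\,\mathrm{sech}^2x\le u_{xx}\le1$. Its spatial derivatives of each positive order are bounded uniformly in $\gamma$ and depend continuously on $\gamma\in L^1$. Moreover,

$$
dM=\beta U\,dW,\qquad \Gamma_\gamma'=\beta^2\mathbb EU^2,\qquad \Gamma_\gamma''=\beta^4\mathbb E\,u_{xxx}(s,X_s)^2-2\kappa_\gamma\gamma . \tag{4}
$$

The expectations here are Lipschitz in $s$. Both $\Gamma'_\gamma$ and $\kappa_\gamma$ lie between $c$ and $C$.

We write $\Gamma_*$ and $\kappa$ for these functions at $\gamma_*$, and put $\Lambda=1-\Gamma_*'$. The Parisi measure is not a point mass in the spin-glass phase [21]. We need two results of Lopatto.

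**(A)** (Theorem 1.1 of Refs. [7] and [8].) There are $0\le q_-<q_+<1$ such that $\gamma_*=0$ on $[0,q_-)$ and $\gamma_*=1$ on $[q_+,2]$. On $[q_-,q_+)$ the function $\gamma_*$ increases strictly from $x_-$ to a limit $x_+<1$, and its derivative $\rho$ is smooth up to the endpoints. If $h=0$, then $q_-=x_-=0$. If $h>0$, then $q_->0$, $x_->0$, and $\rho>0$ on $[q_-,q_+]$.

**(B)** (Theorem 2.3 and Eq. (2.8) of Ref. [8].) Let $h>0$, and let $\gamma$ be a distribution function on a time interval of any length. At interior points of an interval where $\gamma$ is constant, the conditions $\Gamma_\gamma\le s\Gamma_\gamma'$ and $\Gamma_\gamma''=0$ imply $\Gamma_\gamma'''>0$.

The intervals $(0,x_-)$ and $(x_+,1)$ are the *plateaus* of $q(x)$. Optimality gives $\Gamma_*(s)=s$ on $[q_-,q_+]$ [19], so $\Lambda=0$ there. Equation (4) then yields

$$
\begin{aligned}
\Lambda(q_++y)&=2\kappa(q_+)(1-x_+)y+O(y^2),\\
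\Lambda(q_--y)&=2\kappa(q_-)x_-y+O(y^2)\qquad(h>0),
\end{aligned} \tag{5}
$$

for small $y>0$. The inequality $\Lambda\ge0$ is the continuous form of the generalized AT conditions of Ref. [5]. We need it outside the support as well.

**Lemma 1.** *We have $\Lambda\ge0$ on $[0,2]$.*

*Proof.* Let $h>0$. On $[0,q_-]$, Eq. (4) gives $\Lambda'\le0$, hence $\Lambda\ge0$.

Extend $\gamma_*$ by one to all later times and put $G=\Gamma_*-s\Gamma_*'$. Then $G(q_+)=0$. Since $\Gamma_*'$ is integrable, $\liminf_{s\to\infty}s\Gamma_*'=0$, so $G$ is positive at arbitrarily large times. If $G$ were negative somewhere beyond $q_+$, it would have a negative local minimum. At that point $\Gamma_*''=0$ and $\Gamma_*'''\le0$, contrary to (B). Thus $G\ge0$ beyond $q_+$. It follows that $\Gamma_*/s$ is nonincreasing there, and $\Gamma_*'\le\Gamma_*/s\le1$.

As $h\downarrow0$, the minimizers converge in $L^1$ to the zero-field minimizer, by compactness and uniqueness [20]. In particular, they are not point masses for small $h$. The inequality passes to the limit. ∎

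Consequently $\Gamma_*-s$ is nonnegative before $q_-$ and nonpositive after $q_+$. For every function $0\le\gamma\le1$ we therefore have

$$
(\gamma-\gamma_*)(\Gamma_*-s)\ge0 . \tag{6}
$$

### C. Variations of the Parisi functional

For $\gamma_0,\gamma_1\in\mathcal M$ write

$$
\delta=\gamma_1-\gamma_0,\qquad \gamma_\tau=\gamma_0+\tau\delta,\qquad D(s)=\int_s^2\delta .
$$

Integrals without limits are over $s\in[0,2]$. Since $D$ is 1-Lipschitz and $D(2)=0$, for absolutely continuous $f$ we have

$$
\int\delta f=D(0)f(0)+\int Df',\qquad \|D\|_\infty^2\le2\|D\|_1 . \tag{7}
$$

The next lemma shows that $\Gamma'$ responds locally to $D$, up to an error controlled by an $L^1$ norm.

**Lemma 2.** *Put $\Delta=\|D\|_1+h|D(0)|$. Then*

$$
|\Gamma_{\gamma_1}(0)-\Gamma_{\gamma_0}(0)|\le Ch\Delta,\qquad
\|\Gamma_{\gamma_1}'-\Gamma_{\gamma_0}'-2\kappa_{\gamma_0}D\|_\infty\le C\Delta, \tag{8}
$$

$$
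\frac{2}{\beta^2}\big[P(\gamma_1)-P(\gamma_0)\big]=\int\delta\,(\Gamma_{\gamma_0}-s)+\int\kappa_{\gamma_0}D^2+O(\Delta^2). \tag{9}
$$

*Proof.* By $L^1$ continuity we may assume that $\gamma_0,\gamma_1$ are step functions. The Cole–Hopf formula then makes $u$ and $X$ smooth in $\tau$. All quantities below are evaluated at $\gamma_\tau$.

Let $\mathcal L=\partial_s+\frac{\beta^2}{2}\partial_x^2+\beta^2\gamma_\tau u_x\partial_x$. Differentiating the Parisi equation gives

$$
\mathcal L\,\partial_\tau u=-\tfrac{\beta^2}{2}\delta u_x^2,\qquad \mathcal L(u_x^2)=\beta^2u_{xx}^2 .
$$

The first equation and Itô's formula imply

$$
\partial_\tau P(\gamma_\tau)=\frac{\beta^2}{2}\int\delta\,(\Gamma_{\gamma_\tau}-s). \tag{10}
$$

The function $v=\partial_\tau u-\frac{\beta^2}{2}Du_x^2$ vanishes at $s=2$ and satisfies $\mathcal Lv=-\frac{\beta^4}{2}Du_{xx}^2$. Differentiating this equation once and twice in $x$ gives linear equations with bounded coefficients. The Feynman–Kac formula yields $|v_x|+|v_{xx}|\le C\|D\|_1$.

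Put $Y=\partial_\tau X+\beta^2DM$. The chain rule and (4) give

$$
\partial_\tau M=v_x+UY,\qquad \partial_\tau U=\beta^2DU^2+v_{xx}+u_{xxx}Y,
$$

$$
dY=\beta^2\gamma_\tau(v_x+UY)\,ds+\beta^3DU\,dW,\qquad Y_0=\beta^2D(0)M_0 .
$$

Since $|M_0|\le h$, the first identity at $s=0$ proves the first bound in (8).

Now fix $s$ and a smooth function $f$ that is bounded together with its derivatives. Let $g$ solve $\mathcal Lg+\beta^2\gamma_\tau u_{xx}g=0$ on $[0,s]$ with $g(s,\cdot)=f$. Both $g$ and $g_x$ are bounded by $C\|f\|_{C^1}$. The process $g(t,X_t)Y_t$ has drift $\beta^2\gamma_\tau gv_x+\beta^4g_xDU$. Hence

$$
|\mathbb E f(X_s)Y_s|\le C\|f\|_{C^1}\Delta .
$$

Taking $f=u_{xx}^{j-1}u_{xxx}(s,\cdot)$, we obtain

$$
\partial_\tau\mathbb EU_s^j=j\beta^2D(s)\,\mathbb EU_s^{j+1}+O(\Delta),\qquad j=2,3 .
$$

For $j=3$ this gives $|\kappa_{\gamma_\tau}-\kappa_{\gamma_0}|\le C(|D|+\Delta)$. For $j=2$, together with $D^2\le2\Delta$, it gives $\partial_\tau\Gamma'_{\gamma_\tau}=2\kappa_{\gamma_0}D+O(\Delta)$. This proves (8).

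Finally, apply (7) with $f=\Gamma_{\gamma_\tau}-\Gamma_{\gamma_0}$ in (10), insert (8), and integrate over $\tau$. This proves (9). ∎

The second estimate is a quantitative form of the convexity argument of Auffinger and Chen [20].

**Lemma 3.** *Put $\|D\|_*^2=\|D\|_2^2+h^2D(0)^2$. Then*

$$
\frac{2}{\beta^2}\big[P(\gamma_1)-P(\gamma_0)\big]\ge\int\delta\,(\Gamma_{\gamma_0}-s)+c\|D\|_*^2 .
$$

*Proof.* By Ref. [20], $u(0,h)$ is the maximum of

$$
\mathbb E\Big[\ln2\cosh\Big(h+\beta W_2+\beta^2\int\gamma\alpha\Big)-\frac{\beta^2}{2}\int\gamma\alpha^2\Big]
$$

over progressively measurable $|\alpha|\le1$, and the maximum is attained at $\alpha=M$. Use the optimal control $M$ of $\gamma_0$ in the problem for $\gamma_1$. The terminal field becomes $X_2+R$, where

$$
R=\beta^2\int\delta M\,ds=\beta^2\Big(D(0)M_0+\int D\,dM\Big),\qquad |R|\le2\beta^2 .
$$

Put $\omega=\mathrm{sech}^2X_2$. By Taylor's formula, the terminal reward increases by at least $M_2R+c\,\omega R^2$. Also $\mathbb EM_2R=\beta^2\int\delta\,\Gamma_{\gamma_0}$. It remains to prove $\mathbb E\omega R^2\ge c\|D\|_*^2$.

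We have $ch\le M_0\le h$. The Itô isometry and the Burkholder inequality therefore give $\mathbb ER^2\ge c\|D\|_*^2$ and $\mathbb ER^4\le C\|D\|_*^4$. The drift of $X$ is bounded, so $\mathbb E\omega^{-2}\le C$. The claim follows from Hölder's inequality,

$$
\mathbb ER^2\le(\mathbb E\omega R^2)^{1/2}(\mathbb ER^4)^{1/4}(\mathbb E\omega^{-2})^{1/4}. \qquad ∎
$$

## III. Hierarchical susceptibility

### A. Reduced free energy and its stationarity equation

Let $V(x)=\int_0^x\Theta$, a convex function on $[0,1]$. Then $\int_0^1\Theta q_\gamma\,dx=\int[V(1)-V(\gamma)]$. Equations (2) and (3) become

$$
\chi_\Theta(\varepsilon)=-\frac1{\varepsilon^{2}}\inf_{\mathcal M}\mathcal F-\frac12\int_0^1\Theta^2dx, \tag{11}
$$

$$
\mathcal F(\gamma)=\frac2{\beta^2}\big[P(\gamma)-P(\gamma_*)\big]+\varepsilon\int[V(\gamma)-V(\gamma_*)].
$$

We compare $\mathcal F$ with the *reduced free energy*

$$
\mathcal E(\gamma)=\int(\gamma-\gamma_*)(\Gamma_*-s)+\int\kappa D^2+\varepsilon\int[V(\gamma)-V(\gamma_*)], \tag{12}
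$$

where now $D(s)=\int_s^2(\gamma-\gamma_*)$. We minimize $\mathcal E$ over all measurable $0\le\gamma\le1$, without imposing monotonicity. A minimizer $\gamma_\varepsilon$ exists because $\mathcal E$ is convex and continuous on a bounded closed convex subset of $L^2$. Put

$$
\hat\chi_\Theta(\varepsilon)=-\mathcal E(\gamma_\varepsilon)/\varepsilon^2 .
$$

To write the stationarity equation, define for $t\in\mathbb R$ and $x\in[0,1]$

$$
F(t,x)=V(x)-tx-\min_{0\le x'\le1}[V(x')-tx']\ \ge0 .
$$

This function is 1-Lipschitz in $t$, and $F(\Theta(x),x)=0$. Its zero set is monotone: if $F(t,x)=F(t',x')=0$ and $t<t'$, then $x\le x'$. On the zero set, $t<0$ forces $x=0$, and $t>1$ forces $x=1$. Likewise, $\Theta(\nu-)<t<\Theta(\nu)$ forces $x=\nu$.

The first two terms of (12) have $L^2$ gradient $\Gamma_*-s+2\int_0^s\kappa D$, and the last term is a pointwise convex function of $\gamma$. Hence, with $D_\varepsilon$ corresponding to $\gamma_\varepsilon$,

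$$
F(\theta,\gamma_\varepsilon)=0\ \text{ a.e.},\qquad\text{where}\quad \varepsilon\theta(s)=s-\Gamma_*(s)-2\int_0^s\kappa D_\varepsilon . \tag{13}
$$

**Lemma 4.** *We have $D_\varepsilon\le0$, and both $\theta$ and a version of $\gamma_\varepsilon$ are nondecreasing. On $[q_-,q_+]$ we have $0\le\theta\le1$. Moreover,*

$$
\|D_\varepsilon\|_1+h|D_\varepsilon(0)|\le C\varepsilon,\qquad \theta'\le C\varepsilon^{-1/2}\ \text{ on }\{0\le\theta\le1\}. \tag{14}
$$

*Proof.* Write $D=D_\varepsilon$. Clearly $D\le0$ on $[q_+,2]$. Suppose that $(a,b)$ is a component of $\{D>0\}\cap(0,2)$. Then $b\le q_+$ and $D(b)=0$. Thus there is a point $s_2\in(a,b)$ at which (13) holds and $\gamma_\varepsilon(s_2)>\gamma_*(s_2)$.

If $a=0$, then $\theta<0$ on $(0,b)$, because $\Gamma_*\ge s$ there. This forces $\gamma_\varepsilon(s_2)=0$, a contradiction.

If $a>0$, then $D(a)=0$. There is then a point $s_1\in(a,s_2)$ at which (13) holds and $\gamma_\varepsilon(s_1)<\gamma_*(s_1)$. Necessarily $s_1\ge q_-$, so $\varepsilon\theta'=-2\kappa D<0$ on $[s_1,s_2]$. It follows that

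$$
\gamma_\varepsilon(s_2)\le\gamma_\varepsilon(s_1)<\gamma_*(s_1)\le\gamma_*(s_2),
$$

again a contradiction.

Thus $D\le0$, and Lemma 1 gives

$$
\varepsilon\theta'=\Lambda+2\kappa|D|\ge0 . \tag{15}
$$

On an interval where $\theta$ is constant we have $D=0$, hence $\gamma_\varepsilon=\gamma_*$ almost everywhere. Together with (13), this shows that $\gamma_\varepsilon$ is nondecreasing off a null set.

We have $\theta(0)\le0\le\theta(q_-)$ and $\theta(2)>1$. Let $b$ now be the last point with $\theta(b)=1$. Beyond $b$ we have $\gamma_\varepsilon=1$, so $D\ge0$ and therefore $D=0$ there. This implies $b\ge q_+$, hence $\theta(q_+)\le1$. Equation (13) at $b$ gives

$$
2\int\kappa|D|=\varepsilon-[b-\Gamma_*(b)]\le\varepsilon .
$$

If $h>0$, then $|D|$ is nondecreasing on $[0,q_-]$, so $q_-|D(0)|\le\|D\|_1$. This proves the first bound in (14).

On $\{0\le\theta\le1\}$, Eq. (13) now gives $|s-\Gamma_*|\le\varepsilon$. The function $\Lambda$ is nonnegative and Lipschitz, and it vanishes on $[q_-,q_+]$. Therefore $\Lambda^2\le C|s-\Gamma_*|\le C\varepsilon$ on this set. Also $D^2\le C\varepsilon$ by (7). The second bound follows from (15). ∎

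**Theorem 1.** *For $(\beta,h)$ in the spin-glass phase there is $C=C(\beta,h)$ such that, for every hierarchy $\Theta$ and every $0<\varepsilon\le1$,*

$$
|\chi_\Theta(\varepsilon)-\hat\chi_\Theta(\varepsilon)|\le C .
$$

*Proof.* By Lemma 4 we may take $\gamma_\varepsilon\in\mathcal M$. Equations (9) and (14) give $\mathcal F(\gamma_\varepsilon)=\mathcal E(\gamma_\varepsilon)+O(\varepsilon^2)$. Put

$$
e(s)=\Gamma_{\gamma_\varepsilon}-s+\varepsilon\theta=\Gamma_{\gamma_\varepsilon}-\Gamma_*-2\int_0^s\kappa D_\varepsilon .
$$

By (8) and (14), $|e(0)|\le Ch\varepsilon$ and $|e'|\le C\varepsilon$.

Take any $\gamma\in\mathcal M$ and let $\tilde D(s)=\int_s^2(\gamma-\gamma_\varepsilon)$. Equation (13) implies $V(\gamma)-V(\gamma_\varepsilon)\ge\theta(\gamma-\gamma_\varepsilon)$. Lemma 3 and (7) then give

$$
\mathcal F(\gamma)-\mathcal F(\gamma_\varepsilon)\ge\int(\gamma-\gamma_\varepsilon)e+c\|\tilde D\|_*^2\ge-C\varepsilon\|\tilde D\|_*+c\|\tilde D\|_*^2 . \tag{16}
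$$

The right-hand side is at least $-C\varepsilon^2$. Thus $\inf\mathcal F=\mathcal E(\gamma_\varepsilon)+O(\varepsilon^2)$, and (11) completes the proof. ∎

### B. Stability condition

We derive an upper and a lower bound on $\hat\chi$. Both rest on the identity

$$
V(\gamma)-V(\gamma_*)=t(\gamma-\gamma_*)+F(t,\gamma)-F(t,\gamma_*). \tag{17}
$$

First take $t=\vartheta(s)$, where $\vartheta\in H^1(0,2)$ and $\vartheta(0)=0$. Drop $F(\vartheta,\gamma)\ge0$, use (6) and (7), and complete the square in $D$. This gives

$$
\hat\chi\le\int\frac{\vartheta'^2}{4\kappa}+\frac1\varepsilon\int F(\vartheta,\gamma_*). \tag{18}
$$

Next take $t=\theta(s)$ and $\gamma=\gamma_\varepsilon$. Equations (13) and (7) give the exact relation

$$
\varepsilon^2\hat\chi=\int\kappa D_\varepsilon^2+\varepsilon\int F(\theta,\gamma_*).
$$

On $[q_-,q_+]$ we substitute (15). Outside this interval we keep only the second term on $\{0\le\theta\le1\}$, and change variables to $t=\theta(s)$ using (14). We obtain

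$$
\begin{aligned}
\hat\chi\ge{}&\int_{q_-}^{q_+}\Big[\frac{\theta'^2}{4\kappa}+\frac{F(\theta,\gamma_*)}{\varepsilon}\Big]ds\\
&+\frac{c}{\sqrt\varepsilon}\Big[\int_0^{\theta(q_-)}F(t,0)\,dt+\int_{\theta(q_+)}^1F(t,1)\,dt\Big].
\end{aligned} \tag{19}
$$

Since $\Theta(0+)=0$ and $\Theta(1-)=1$, both $F(t,0)$ and $F(t,1)$ are positive for $0<t<1$.

Let $\theta_*=\Theta\circ\gamma_*$, and define

$$
\mathcal D(\Theta)=\int\frac{\theta_*'^2}{4\kappa}\quad\text{if }\theta_*\in H^1(0,2),\qquad \mathcal D(\Theta)=\infty\quad\text{otherwise}.
$$

**Theorem 2.** *Throughout the spin-glass phase, every hierarchy satisfies*

$$
\mathcal D(\Theta)-C\le\liminf_{\varepsilon\to0}\chi_\Theta(\varepsilon)\le\sup_{0<\varepsilon\le1}\chi_\Theta(\varepsilon)\le\mathcal D(\Theta)+C .
$$

*In particular, $\chi_\Theta(\varepsilon)\to\infty$ for every discrete hierarchy. If $h>0$, the response is finite if and only if $d\Theta$ has a square-integrable density supported in $[x_-,x_+]$.*

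*Proof.* By Theorem 1 it suffices to treat $\hat\chi$. For the upper bound, take $\vartheta=\theta_*$ in (18).

For the lower bound, suppose that $\hat\chi(\varepsilon_n)\to L<\infty$ along a sequence $\varepsilon_n\to0$. By (19) and Lemma 4, the corresponding functions $\theta_n$ are bounded in $H^1(q_-,q_+)$. A subsequence converges weakly and uniformly to a function $\theta_0$.

Equation (19) forces $F(\theta_0,\gamma_*)=0$ almost everywhere on $(q_-,q_+)$. There $\gamma_*$ is strictly increasing, and $V$ is differentiable off a countable set. Hence $\theta_0=\theta_*$ almost everywhere on this interval. The last term of (19) forces $\theta_0(q_-)=0$ and $\theta_0(q_+)=1$, which are the values of $\theta_*$ on the two sides of the interval. Thus $\theta_*\in H^1(0,2)$, and weak lower semicontinuity gives $\mathcal D(\Theta)\le L$.

An atom of $d\Theta$, or any mass on a plateau, makes $\theta_*$ jump. For $h>0$, the map $\gamma_*$ is bi-Lipschitz from $(q_-,q_+)$ onto $(x_-,x_+)$. These two observations prove the remaining statements. ∎

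### C. Rates of divergence

In this and the next subsection $h>0$, so that $\rho$ is bounded away from zero. We call $d\Theta$ *$d$-regular* if intervals of length $w\le1$ centered in its support have mass between two fixed positive multiples of $w^d$.

**Theorem 3.** *Let $h>0$, with $(\beta,h)$ below the AT line. The following hold for all sufficiently small $\varepsilon$.*

*(a) Every hierarchy satisfies $\chi_\Theta\le C\varepsilon^{-1/2}$. If $d\Theta$ has mass on a plateau, then $\chi_\Theta\ge c_\Theta\,\varepsilon^{-1/2}$.*

*(b) If $d\Theta$ has an atom, then $\chi_\Theta\ge c_\Theta\,\varepsilon^{-1/3}$.*

*(c) Fix $\eta>0$. Uniformly in $K$ and in all $K$-level hierarchies with $m_l\in[\eta,1-\eta]$,*

$$
\chi_\Theta(\varepsilon)\ge c_\eta(\varepsilon K^2)^{-1/3}-C .
$$

*For $K$ equal weights at equidistant points spanning a fixed compact interval $I_0\subset(x_-,x_+)$, we have $\chi_\Theta\le C_{I_0}[1+(\varepsilon K^2)^{-1/3}]$, uniformly in $K$.*

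*(d) If $d\Theta$ is $d$-regular with $0<d<1$ and has compact support in $(x_-,x_+)$, then $\chi_\Theta$ lies between two positive multiples of $\varepsilon^{-(1-d)/(3-d)}$.*

*Proof.* Again it suffices to estimate $\hat\chi$.

*Upper bounds.* Extend $\theta_*$ by zero to negative $s$, and use $\vartheta(s)=w^{-1}\int_{s-w}^s\theta_*$ in (18). Then

$$
0\le\vartheta'\le1/w,\qquad \int\vartheta'\le1,\qquad \int|\vartheta-\theta_*|\le w .
$$

Since $F(\vartheta,\gamma_*)\le|\vartheta-\theta_*|$, we get $\hat\chi\le C/w+w/\varepsilon$. The choice $w=\sqrt\varepsilon$ proves the upper bound in (a).

Suppose now that $d\Theta$ is supported in a fixed compact subset of $(x_-,x_+)$ and that $w$ is small. Let $p(w)$ be the largest mass of an interval of length $w$. Then $\vartheta'\le Cp(w)/w$. Wherever $\vartheta(s)\ne\theta_*(s)$, the interval $[s-w,s]$ lies in $(q_-,q_+)$. At such $s$ there is $x\in[\gamma_*(s-w),\gamma_*(s)]$ with $F(\vartheta,x)=0$. By convexity of $V$,

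$$
F(\vartheta,\gamma_*)\le(\theta_*-\vartheta)(\gamma_*-x)\le Cw|\theta_*-\vartheta| .
$$

Hence

$$
\hat\chi\le C\big[p(w)/w+w^2/\varepsilon\big].
$$

For (c), use $p(w)\le C_{I_0}(w+1/K)$ and $w=(\varepsilon/K)^{1/3}$. For (d), use $p(w)\le C_\Theta w^d$ and $w=\varepsilon^{1/(3-d)}$.

*Lower bounds in (b) and (c).* Let $\nu$ be an atom. Let $J$ be the subinterval of $[q_-,q_+]$ on which $\Theta(\nu-)<\theta<\Theta(\nu)$, and let $b$ be the increment of $\theta$ over $J$. On $J$ we have $\gamma_\varepsilon=\nu$, so the nonnegative function $|D_\varepsilon|$ has second derivative $-\rho$. Thus $A=\int_J|D_\varepsilon|\ge c|J|^3$. Equation (15) also gives $A\ge c\varepsilon b$. By the Cauchy–Schwarz inequality,

$$
\int_J\frac{\theta'^2}{4\kappa}=\frac1{\varepsilon^2}\int_J\kappa D_\varepsilon^2\ge\frac{cA^2}{\varepsilon^2|J|}\ge\frac{cA^{5/3}}{\varepsilon^2}\ge c\,b^{5/3}\varepsilon^{-1/3}. \tag{20}
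$$

Let $a$ be the mass of the atom. Either $b\ge a/2$, or $\theta(q_-)\ge a/4$, or $\theta(q_+)\le1-a/4$. In the first case (19) and (20) prove (b). In the other cases the last term of (19) does.

Under the hypothesis of (c), $F(t,0)\ge\eta t$ and $F(t,1)\ge\eta(1-t)$. If $\theta(q_-)\ge1/4$ or $\theta(q_+)\le3/4$, then (19) gives the stronger bound $\hat\chi\ge c\eta\,\varepsilon^{-1/2}$. Otherwise the increments $b_l$ belonging to the $K$ atoms sum to at least $1/2$. Then $\sum_lb_l^{5/3}\ge cK^{-2/3}$, and summing (20) over the disjoint intervals proves (c).

*Lower bounds in (a) and (d).* We use $\hat\chi\ge-\mathcal E(\gamma)/\varepsilon^2$, where $\gamma$ is obtained by replacing $\gamma_*$ with its mean on certain intervals.

If $d\Theta$ has mass on $(x_+,1)$, do this on $[q_+-w,q_++w]$. The first two terms of (12) are $O(w^3)$. The last is

$$
-\varepsilon w\Big[V(x_+)+V(1)-2V\Big(\frac{1+x_+}{2}\Big)+O(w)\Big].
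$$

The leading coefficient in the bracket is positive, since $V$ is not affine on $[x_+,1]$. Taking $w$ to be a small multiple of $\sqrt\varepsilon$ proves (a). The lower plateau is treated in the same way at $q_-$.

For (d), consider two grids of mesh $w$ on the $s$ axis, shifted by $w/2$. For one of them, the middle halves of the cells carry at least half the mass of the image of $d\Theta$ under $q$. Replace $\gamma_*$ by its mean on each cell whose middle half carries mass. There are at most $C_\Theta w^{-d}$ such cells. Each contributes zero to the first term of (12) and $O(w^5)$ to the second.

Since $V(y)=\int(y-x)_+\,d\Theta(x)$, the decrease of $\int V(\gamma)$ on a cell $I$ equals

$$
\int d\Theta(x)\,\min\Big\{\int_I(\gamma_*-x)_+\,ds,\ \int_I(x-\gamma_*)_+\,ds\Big\}.
$$

The minimum is at least $cw^2$ when $q(x)$ lies in the middle half of $I$. Hence $-\mathcal E\ge c\varepsilon w^2-C_\Theta w^{5-d}$. Take $w$ to be a small multiple of $\varepsilon^{1/(3-d)}$. ∎

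### D. Amplitudes for discrete hierarchies

**Theorem 4.** *Let $h>0$, with $(\beta,h)$ below the AT line. Fix a finite hierarchy and let $\varepsilon\to0$. The errors $O(1)$ below may depend on the hierarchy.*

*(a) If all $m_l$ lie in $[x_-,x_+]$, then*

$$
\chi_\Theta(\varepsilon)=\frac{3}{10}\,\varepsilon^{-1/3}\sum_{l=1}^K\sigma_l\,a_l^{5/3}\left[\frac{9\rho(q(m_l))}{16\,\kappa(q(m_l))^2}\right]^{1/3}+O(1),
$$

*where $\sigma_l=2^{2/3}$ if $m_l\in\{x_-,x_+\}$ and $\sigma_l=1$ otherwise.*

*(b) For a single level $m_1=\nu$ on a plateau,*

$$
\chi_\Theta(\varepsilon)=O(1)+\frac{2}{3\sqrt\varepsilon}\times
\begin{cases}
\dfrac{\nu}{x_-}\sqrt{\dfrac{x_--\nu}{\kappa(q_-)}}, & 0<\nu<x_-,\\[3mm]
\dfrac{1-\nu}{1-x_+}\sqrt{\dfrac{\nu-x_+}{\kappa(q_+)}}, & x_+<\nu<1 .
\end{cases}
$$

*Proof.* Consider a level $\nu$ of weight $a$. For small $z>0$, choose the interval $I$ around $q(\nu)$ by the equal-area rule

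$$
\int_I(\nu-\gamma_*)_+=\int_I(\gamma_*-\nu)_+=z .
$$

Replace $\gamma_*$ by $\nu$ on $I$. The resulting function $D$ is nonpositive and supported in $I$, and $\max|D|=z$. By continuity we can choose $z$, tending to zero with $\varepsilon$, so that

$$
\varepsilon a=\int_I(\Lambda+2\kappa|D|). \tag{21}
$$

For small $\varepsilon$ the intervals of different levels are disjoint. Let $\bar\gamma$ and $\bar D$ result from making all the replacements.

We first show that $\bar\gamma$ is optimal up to $O(\varepsilon^2)$. Let $s_0$ be the left endpoint of the leftmost interval, and put

$$
\varepsilon\bar\theta(s)=\int_{s_0}^s(\Lambda+2\kappa|\bar D|).
$$

The function $\bar\theta$ is nondecreasing. By (21) it rises by $a_l$ across the interval of level $l$, and it does not change elsewhere in $[q_-,q_+]$. Hence $F(\bar\theta,\bar\gamma)=0$ almost everywhere. The gradient of the first two terms of (12) at $\bar\gamma$ is $\Gamma_*(s_0)-s_0-\varepsilon\bar\theta$. Convexity and $\bar D(0)=0$ give

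$$
\mathcal E(\bar\gamma)\ge\mathcal E(\gamma_\varepsilon)\ge\mathcal E(\bar\gamma)+[\Gamma_*(s_0)-s_0]\,D_\varepsilon(0).
$$

The bracket lies in $[0,\varepsilon]$ by (21), and $D_\varepsilon(0)=O(\varepsilon)$ by (14). Theorem 1 therefore gives $\chi_\Theta=-\mathcal E(\bar\gamma)/\varepsilon^2+O(1)$.

Each level contributes to $\mathcal E(\bar\gamma)$ the amount

$$
B-\varepsilon az,\qquad B=\int_I(\Lambda|D|+\kappa D^2).
$$

We evaluate it in three cases, with $\rho$ and $\kappa$ taken at $q(\nu)$.

*Interior levels.* Let $x_-<\nu<x_+$, and define $w$ by $z=\rho w^2/2$. The interval extends a distance $w+O(w^2)$ to each side of $q(\nu)$. On it, $\Lambda=0$ and

$$
|D(s)|=\tfrac12\rho\,[w^2-(s-q(\nu))^2]+O(w^3).
$$

Up to relative errors $O(w)$,

$$
\varepsilon a=\tfrac43\kappa\rho w^3,\qquad B=\tfrac4{15}\kappa\rho^2w^5=\tfrac25\varepsilon az .
$$

The contribution is therefore $-\frac35\varepsilon az+O(\varepsilon^2)$, in which we may put $z=\frac\rho2\big(\frac{3\varepsilon a}{4\kappa\rho}\big)^{2/3}$.

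*Endpoint levels.* If $\nu=x_\pm$, only half of the parabola is present. The other part of $I$ has length $O(w^2)$. By (5), it contributes $O(w^4)$ to (21) and $O(w^6)$ to $B$. The coefficients $4/3$ and $4/15$ are thus both halved. The relation $B=\frac25\varepsilon az$ is unchanged to leading order, and $z$ is multiplied by $2^{2/3}$. This proves (a).

*Plateau levels.* Let $x_+<\nu<1$, $a=1$, and $I=[q_+-w_1,q_++w_2]$. Then $z=(1-\nu)w_2$ and $z=(\nu-x_+)w_1+O(z^2)$. Up to $O(z^2)$, the graph of $|D|$ is a triangle of height $z$. By (5), up to relative errors $O(z)$,

$$
\varepsilon=\kappa(1-x_+)w_2^2+\kappa z(w_1+w_2)=\frac{\kappa(1-x_+)^2}{\nu-x_+}\,w_2^2,
$$

$$
B=\tfrac13\kappa(1-x_+)zw_2^2+\tfrac13\kappa z^2(w_1+w_2)=\tfrac13\varepsilon z .
$$

The contribution is $-\frac23\varepsilon z+O(\varepsilon^2)$, which gives the second line of (b). The lower plateau is the mirror image, with $1-\nu$, $1-x_+$, $\nu-x_+$ replaced by $\nu$, $x_-$, $x_--\nu$. ∎

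### E. Physical interpretation of the divergence

On $(q_-,q_+)$, the stationarity equation (13) can be written as

$$
\gamma_\varepsilon-\varepsilon\Big(\frac{\theta'}{2\kappa}\Big)'=\gamma_*,\qquad \Theta(\gamma_\varepsilon-)\le\theta\le\Theta(\gamma_\varepsilon).
$$

This is one implicit time step of a nonlinear diffusion equation with diffusivity $\Theta'(\gamma)/2\kappa$. By (16), its solution lies within $O(\varepsilon)$ of the true minimizer of (2), in the norm of Lemma 3.

The generalized AT conditions hold with equality throughout the support, so one might expect every coupling to produce an infinite response. A hierarchy with a square-integrable density in $[x_-,x_+]$, however, is resisted by the term $\int\kappa D^2$, and the response stays finite.

A discrete level acts as an infinite diffusivity at one value of $\gamma$. In a nonzero field, a level in the sloping part of $q(x)$ flattens $\gamma_\varepsilon$ over a width $w$ at a cost of order $w^5$ and a gain of order $\varepsilon w^2$. A level on a plateau splits an atom of the Parisi measure, at a cost of order $w^3$ and a gain of order $\varepsilon w$. These two balances give the exponents in Theorem 4.

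The endpoint amplitude admits a formal check, which is not used in the proofs. At zero field, $m_1=0$ would describe a quenched random field of variance $H^2=\beta^2\varepsilon$, and $\kappa(0)=\beta$. Inserting these values in Theorem 4(a) gives the term $-\frac3{40}(18\rho(0))^{1/3}\beta^{-2}|H|^{10/3}$ in $\varphi$. This is the coefficient obtained for a weak uniform field in Theorem 3 of Ref. [18].

## IV. Conclusions

We determined the response of the SK model to hierarchically coupled real replicas, with replication numbers continued to (0,1), up to a uniformly bounded term in the susceptibility. In the spin-glass phase, no discrete hierarchy of couplings gives the exact free energy a finite response. Thus the requirement of finite response in Ref. [5], when imposed on the exact free energy, forces a continuous hierarchy.

In a nonzero field, the hierarchies with finite response are exactly those with a square-integrable density between the two plateaus. A discrete hierarchy with parameters bounded away from 0 and 1 needs at least of order $\varepsilon^{-1/2}$ levels to keep its susceptibility bounded at coupling $\varepsilon$, and this number suffices. Singular continuous hierarchies realize every divergence exponent strictly between 0 and 1/3.

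We have not computed the bounded term in Theorem 1, and we have not treated replication numbers above one. The rates and amplitudes were proved only for $h>0$. The structure of the equilibrium solution enters through statements (A) and (B), which we took from the preprints [7,8].
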